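# THE NUMBER OF NETWORK LOADINGS NEEDED TO SOLVE THE CONVEX MODEL OF LOGIT-BASED STOCHASTIC USER EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhang and Xiu solve the logit-based stochastic user equilibrium (SUE) by a modified projected conjugate gradient (mPCG) method on a convex model in link travel times. In this paper we determine how fast this model can be solved by deterministic methods that access the demand only through network loadings. We consider networks of arbitrary size with BPR costs of bounded degree and equilibrium flows within capacity. Let $\kappa$ bound the logit parameter times the delay of a path at capacity. For large $\kappa$ and small $\epsilon$, reducing the objective gap by the factor $\epsilon$ takes $\Theta(\kappa\ln(1/\epsilon)/\ln\kappa)$ loadings in the worst case. Thus the square-root speedup of conjugate gradients cannot hold globally, but a logarithmic speedup is possible, and we give a method that attains it. For the mPCG method started at free flow, the lower bound holds on an explicit network with $O(\kappa\ln(1/\epsilon))$ links.

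**Key words:** *stochastic user equilibrium; convex model; oracle complexity; accelerated gradient method*

**Mathematics Subject Classification:** *90B20; 90C25; 90C60*

## 1 Introduction

The stochastic user equilibrium of Daganzo and Sheffi (1977) [8] describes traffic in which travelers misperceive travel times. Link-based algorithms for it repeat one expensive operation, the network loading, which distributes the demand over the paths at given link times and returns the link flows. It is therefore natural to measure an algorithm by its number of loadings.

Sheffi and Powell (1982) [17] applied the method of successive averages (MSA), and Daganzo (1982) [7] gave a formulation in link times. Zhang et al. (2019) [18] studied this convex model for logit choice and Bureau of Public Roads (BPR) costs. They proved that their mPCG method converges, without a rate, and found it faster than the MSA and the projected gradient (PG) method on the Sioux Falls network. Its iteration count there grows from 39 to as many as 122 when the logit parameter $\theta$ grows from 0.1 to 10. Oyama et al. (2022) [16] applied accelerated gradient steps to a link-time model. Bagchi and Boyles (2026) [4] proved local convergence rates for the MSA with constant steps and for a Newton method.

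We ask how far the dependence on $\theta$ can be reduced. Let $\kappa$ bound $\theta$ times the delay of a path whose links are at capacity. If the equilibrium flows are positive and within capacity, the diagonally scaled Hessian at equilibrium has condition number $O(\kappa)$. One might then hope that some conjugate gradient or momentum method always reaches relative accuracy $\epsilon$ in $O(\sqrt\kappa\ln(1/\epsilon))$ loadings. We show that the optimal order for deterministic methods, uniformly in the size of the network, is instead $\kappa\ln(1/\epsilon)/\ln\kappa$.

The closest results concern other problem classes. Lu et al. (2018) [13] obtained unaccelerated linear rates under relative smoothness and relative strong convexity. Dragomir et al. (2022) [10] showed that relatively smooth minimization cannot be accelerated in general. Aguirre and Ostrovskii (2026) [1] showed this for the entropy, with a sublinear lower bound that is tight up to a logarithm. Diakonikolas and Kornowski (2026) [9] gave nearly tight oracle bounds for packing and covering linear programs. Our hard instances are actual logit models with BPR costs, and our bounds match up to constants in both $\kappa$ and $\epsilon$. A similar logarithmic saving occurs in distributed vertex cover, through the lower bound of Kuhn et al. (2016) [12] and the algorithm of Bar-Yehuda et al. (2017) [5].

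Several ideas are borrowed. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983) [14] and, like [12], hides structure behind geometrically growing multiplicities. The upper bound combines an accelerated scheme of the type in Auslender and Teboulle (2006) [3] with a separate treatment of large gradient coordinates, an idea of Allen-Zhu and Orecchia (2014) [2].

Section 2 describes the model and states the main theorem. Section 3 proves the lower bound, and Section 4 gives the matching method. Section 5 presents an explicit hard network for the three methods compared in [18].

## 2 SUE Model and Loading Complexity

Consider a directed network with link set $\mathcal A$, parallel links being allowed. Each origin-destination (OD) pair $w$ has a demand $D_w\ge0$ and a prescribed set $\mathcal K_w$ of available simple paths. The link times are $t_a=t_a^0[1+\beta_a(x_a/R_a)^{n_a}]$, where $x_a$ is the flow, $R_a$ is the capacity and $n_a$ is a positive integer. Put

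$$u_a=\frac{t_a-t_a^0}{\beta_at_a^0},\qquad \ell_a=\theta\beta_at_a^0,\qquad \omega_a=\ell_aR_a .$$

After multiplication by $\theta$, the convex model (3.8) of [18] is to minimize $F=S+\Phi$ over $u\ge0$, where

$$S(u)=\sum_wD_w\ln\sum_{P\in\mathcal K_w}e^{-\theta\sum_{a\in P}t_a},\qquad \Phi(u)=\sum_a\omega_a\frac{n_a}{n_a+1}u_a^{1+1/n_a}. \tag{2.1}$$

The function $S$ is convex and nonincreasing. Let $Y(u)$ be the link flows of the logit loading at $u$, and let $r_a(u)=Y_a(u)/R_a$ be the flow ratios. We use the inner product $\langle u,v\rangle=\sum_a\omega_au_av_a$ and its norm. Then $\nabla S=-r$ and $(\nabla\Phi)_a=u_a^{1/n_a}$. By Theorem 3.3 of [18] and its proof, $F$ has a unique minimizer $u^*$, the gradient vanishes there, and $Y(u^*)$ is the SUE link flow.

**Definition 2.1.** The class $\mathcal C(\kappa,n)$ consists of the instances in which $n_a\le n$ and $Y_a(u^*)\le R_a$ for every link, and $\sum_{a\in P}\ell_a\le\kappa$ for every available path.

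The BPR function depends on $\beta_a$ and $R_a$ only through $\beta_a/R_a^{n_a}$. Hence any known upper bound on the equilibrium flow may serve as $R_a$, after adjusting $\beta_a$ and $\kappa$.

A *method* knows all the data except the demands. One *loading* at any $u\in\mathbb R^{\mathcal A}$ gives it $S(u)$ and $Y(u)$ exactly, and all other computation is free. A point $u\ge0$ is an *$\epsilon$-solution* if

$$F(u)-F(u^*)\le\epsilon\,[F(0)-F(u^*)].$$

**Theorem 2.2.** *For every $n\ge1$ there are $\kappa_0,\epsilon_0>0$ with the following property. For $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$, the least number of loadings with which a deterministic method finds an $\epsilon$-solution of every instance in $\mathcal C(\kappa,n)$ is*

$$\Theta\Big(\frac{\kappa}{\ln\kappa}\,\ln\frac1\epsilon\Big).$$

*The implied constants depend only on $n$.*

This follows from Theorems 3.5 and 4.3. Both use the Bregman distance $B(z,v)=\Phi(z)-\Phi(v)-\langle\nabla\Phi(v),z-v\rangle$. The derivative of $s^{1/n_a}$ is at least $1/n$ on $(0,1]$, and $B(z,v)$ increases in $z_a$ for $z_a\ge v_a$. Hence

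$$B(z,v)\ge\frac1{2n}\|\min\{z,1\}-v\|^2\qquad(z\ge0,\ 0\le v\le1). \tag{2.2}$$

For any instance, the minimizer $u^\circ$ of $F$ on $[0,1]^{\mathcal A}$ satisfies

$$u^\circ_a=\min\{1,r_a(u^\circ)\}^{n_a},\qquad F(z)-F(u^\circ)\ge B(z,u^\circ)\quad(0\le z\le1). \tag{2.3}$$

If $r(u^\circ)\le1$, then $u^\circ=u^*$ and the inequality holds for all $z\ge0$. On $\mathcal C(\kappa,n)$ we have $u^*\le1$, and so

$$F(0)-F(u^*)\le S(0)-S(u^*)\le\kappa\sum_wD_w. \tag{2.4}$$

**Remark 2.3.** By the Cauchy–Schwarz inequality, the second derivative of $S$ in a direction $d$ is at most $\kappa\sum_a\omega_ar_ad_a^2$. If $0<u^*\le1$, it follows that $\nabla^2\Phi\preceq\nabla^2F\preceq(1+n\kappa)\nabla^2\Phi$ at $u^*$. This is the local condition number mentioned in the introduction.

## 3 A Hard SUE Convex Programming

Fix $n$, and set

$$\rho=\frac1{50n},\qquad c=\Big(\frac3{128}\Big)^n,\qquad \ell=\frac\kappa{10}.$$

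Let $N$ and $J$ be the largest integers such that, with $q=66N/\rho^2$,

$$q^{N+5}\le e^{c\ell/2},\qquad \epsilon\le c^2\rho^{J+1}. \tag{3.1}$$

For large $\kappa$ and small $\epsilon$ we have $N,J\ge1$, $N=\Omega(\kappa/\ln\kappa)$ and $J=\Theta(\ln(1/\epsilon))$. We will show that

$$K=J(N+1)-1$$

loadings do not suffice.

The network is a sequence of stages. In each stage, traffic leaves its default paths only after the congested links of the preceding stage have been found. It then moves through $N$ small bottlenecks, which loadings reveal one at a time.

A *bundle* is a set of identical parallel links. We place in series groups of three *signal bundles*, numbered $-1,0,\dots,J$. Between consecutive groups we place two *gate bundles*, one odd and one even. For $0\le j\le J$, *stage $j$* consists of eight bundles: signal group $j-1$ (its inputs), the next two gate bundles, and signal group $j$ (its outputs). It will carry a demand of about $\rho^j$.

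The total capacity $R_b$ of a bundle $b$ is $64\rho^j$ in signal group $j$, and $64\rho^{j-1}$ for a gate bundle of stage $j$. All links have $\ell_a=\ell$ and $n_a=n$.

Links will carry hidden labels. Each bundle has a reference law $p$ for its labels, and each label has a rank.

- In signal group $j$, the labels $1$ and $0$ have probabilities $2/3$ and $1/3$. Both have rank $j(N+1)$.
- In a gate bundle of stage $j$, each $i\in\{1,\dots,N\}$ of the bundle's parity has probability $1/q$ and rank $(j-1)(N+1)+i$. The remaining probability belongs to the label $\infty$, of infinite rank.

The *$k$-view* of a label is the label itself if its rank is at most $k$, and the symbol $*$ otherwise.

We next define a law $\pi_j$ for the eight labels along a path of stage $j$. Let $q_i=q-\lfloor(i-1)/2\rfloor$. Under $p$, a gate label of the parity of $i$ that is at least $i$ equals $i$ with probability $1/q_i$. Put

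$$T_{N+1}=2,\qquad T_N=3,\qquad T_{i-1}=q_i(T_i-T_{i+1})\quad(i=N,\dots,1).$$

Induction gives $T_{i-1}\ge2T_i$ for $1\le i\le N$, and $T_0\le q^N$. For $j\ge1$, draw a level $L\in\{0,\dots,N+1\}$ with $\Pr(L\ge i)=T_i/T_0$. For $j=0$, take $L=N+1$. Given $L$, draw the input word, the two gate labels and the output word independently as follows.

- **Inputs.** If $L=0$, the word is uniform on $\{110,101,011\}$. Otherwise it is $111$ with probability $2/3$ and $000$ with probability $1/3$.
- **Gates.** If $1\le L\le N$, the gate bundle of the parity of $L$ has label $L$. Every other gate label follows $p$ conditioned on being at least $L+2$.
- **Outputs.** The word is uniform on $\{110,101,011\}$ if $L<N$. It is $000$ if $L=N$, and $111$ if $L=N+1$.

Let $g$ be the density of $\pi_j$ with respect to the product of the eight reference laws. Let $g_k$ be its conditional expectation under that product law, given the eight $k$-views. We suppress $j$ in this notation. Then

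$$g_k\le3^6q^2\le q^3,\qquad \pi_j(111,\infty,\infty,111)\ge\pi_j(000,\infty,\infty,111)\ge\tfrac12q^{-N}. \tag{3.2}$$

**Lemma 3.1.** *Let $k\ge1$, and choose one of the eight positions. Under the product law, the conditional expectation of $g$, given the label in this position and the $(k-1)$-views of the other seven, depends on that label only through its $k$-view.*

*Proof.* For $j=0$ the $k$-view determines the label. Let $j\ge1$, and subtract $(j-1)(N+1)$ from $k$ and from all ranks. The inputs now have rank $0$, gate label $i$ has rank $i$, and the outputs have rank $N+1$.

Let $V$ denote the $(k-1)$-views of the other positions. It suffices to show that under $\pi_j$, given $V$ and given that the chosen label has rank above $k$, this label follows $p$ conditioned on having rank above $k$.

An input has rank above $k$ only if $k<0$. Then $V$ is constant, and the input equals $1$ with probability $2/3$.

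For the other positions we use the following observation. If $\max\{k,0\}\le l\le N$, then $V$ and $L$ are independent given $L\ge l$. Indeed, $V$ is constant if $k\le0$. If $k\ge1$, both gate labels are at least $L\ge k$, so $V$ shows only the inputs. Their law is the same for all $L\ge1$.

Consider an output, with $k\le N$. Given any value $L<N$, it is independent of $V$ and equals $1$ with probability $2/3$. Given $L\ge N$ and $V$, it equals $1$ with probability $T_{N+1}/T_N=2/3$.

Finally, consider a gate label $\Gamma$, and let $i>k$ be a finite label of its bundle. We must show that $\Pr(\Gamma=i\mid\Gamma\ge i,V)=1/q_i$. Given any value $L\le i-2$ compatible with $\Gamma\ge i$, this holds by construction. Given $L\ge i-1$, we always have $\Gamma\ge i$, with equality exactly when $L=i$. By the observation, the conditional probability of equality is $(T_i-T_{i+1})/T_{i-1}=1/q_i$. □

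Now consider a reduced program with one variable $z_{b,i}\in[0,1]$ for each bundle $b$ and label $i$:

$$\min_z\ G(z)=\sum_{j=0}^J\rho^j\ln\mathbb E_{\sigma\sim\pi_j}\,e^{-\ell\sum_bz_{b,\sigma_b}}+\sum_{b,i}\ell R_b\,p(i)\frac n{n+1}z_{b,i}^{1+1/n}. \tag{3.3}$$

The sum in the exponent runs over the bundles of stage $j$. This program has the form (2.1) with weighted paths, where $(b,i)$ acts as a link of capacity $R_bp(i)$. In particular, (2.2) and (2.3) apply to it.

**Lemma 3.2.** *At the minimizer $z^*$ of (3.3), all flow ratios are at most $1$. Moreover, $z^*_{b,1}-z^*_{b,0}\ge0.84c$ for each bundle $b$ of signal group $J$.*

*Proof.* Let $\tilde\pi_j$ be the joint law of the level and the labels, reweighted by $\exp(-\ell\sum_bz^*_{b,\sigma_b})$. It describes the flow of stage $j$.

Every signal label has flow ratio at most $3(1+\rho)/64\le1/16$. Every label $\infty$ has ratio at most $\rho/32$, so its variable is at most $(\rho/32)^n\le0.03c$. By (3.2), the normalizing constant of $\tilde\pi_j$ is therefore at least $q^{-N}e^{-\ell/2}$.

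If a finite gate label had ratio above $1$, its variable would equal $1$. Its flow would then be at most $\rho^jq^Ne^{-\ell/2}\le\rho^jq^{-5}$, which is below its capacity $64\rho^{j-1}/q$. This contradiction proves the first claim. Summing the capacities of these labels gives

$$\tilde\pi_j(1\le L\le N)\le\frac{64N}{\rho q}\le\rho. \tag{3.4}$$

By symmetry and uniqueness, the three bundles of signal group $j$ have the same values $z_j^1,z_j^0$. Put $s_j=z_j^1-z_j^0$. For $j\ge0$ we always have $s_j\le c(1+\rho)^n\le1.03c$.

We show by induction that $\tilde\pi_j(L=N+1)\ge1-2\rho$. This is trivial for $j=0$. Whenever it holds for $j$, label $1$ of each bundle in group $j$ carries at least $(1-2\rho)\rho^j$, and label $0$ carries at most $3\rho^{j+1}$. Hence

$$s_j\ge c(1-2\rho)^n-c(6\rho)^n\ge0.84c.$$

In stage $j+1$, the sum $\sum_bz^*_{b,\sigma_b}$ for any pattern of level $0$ then exceeds the sum for $(000,\infty,\infty,111)$ by at least

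$$2s_j-s_{j+1}-0.06c\ge c/2.$$

Thus $\tilde\pi_{j+1}(L=0)\le2q^Ne^{-c\ell/2}\le\rho$. Together with (3.4), this completes the induction. □

We now hide (3.3) in the demands of an ordinary logit model. Give every bundle $m$ links, and fix an integer $M\ge2$. For each stage, let $X$ be the set of ordered $M$-tuples $\mathbf P=(P_1,\dots,P_M)$ of pairwise link-disjoint paths through its eight bundles. Number these tuples modulo $|X|$.

Attach $|X|$ new origins to the first node of stage $j$ and $|X|$ new destinations to its last node. Each is attached by one connector, with $\ell_a=\ell$, $n_a=n$ and capacity $2\rho^j/|X|$. The available paths from origin $i$ to destination $i'$ are those of the tuple $\mathbf P$ numbered $i+i'$, extended by the two connectors. The demand of this pair is

$$\rho^j\mu(\mathbf P)/|X|^2,$$

where a function $\mu$ on $X$ is to be chosen for each stage.

Every available path has ten links, so $\sum_{a\in P}\ell_a=\kappa$. Each connector carries $\rho^j\operatorname{avg}(\mu)/|X|$, whatever the link times. A loading is thus determined by $8m+2$ linear functionals of $\mu$ for each stage: the flows on its bundle links, its log-sum term, and $\operatorname{avg}(\mu)$. Their coefficients depend only on the query.

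Give the bundle links independent labels $\sigma(a)$ with law $p$, and let $\mathcal F_k$ be generated by their $k$-views. Define

$$\nu_k(\mathbf P)=\prod_{i=1}^Mg_k(\sigma(P_i)).$$

Note that $g_{K+1}=g$, while the labels of signal group $J$ are independent of $\mathcal F_K$. In the next two lemmas, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with all other parameters fixed.

We use two published facts.

**(A)** [6, Lemma 1] Let $A$ be a matrix with $d$ columns, and let $\tau>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $d/\tau$ of them different from $1$, such that the orthogonal projector onto the range of $WA$ has all diagonal entries at most $\tau$.

**(B)** [15, Theorem 10.21] Consider independent finite-valued random variables, each of whose possible values has probability at least $\lambda$. If $f$ is a sum of functions that each depend on at most $d$ of them, then $\|f\|_{L^s}\le((s-1)/\lambda)^{d/2}\|f\|_{L^2}$ for $s\ge2$.

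**Lemma 3.3.** *For every deterministic method making $K$ loadings, the functions $\mu$ can be chosen, depending on $\sigma$, so that the output is $\mathcal F_K$-measurable and, with probability $1-o(1)$, every stage satisfies*

$$0\le\mu\le1+\max_k\nu_k,\qquad \operatorname{avg}|\mu-\nu_{K+1}|=O(m^{-1/8}). \tag{3.5}$$

*Proof.* Extend the method arbitrarily to answers that no instance produces. Let $\delta=Km^{-1/8}$ and $\mu^{(1)}=\delta+\nu_1$. We answer query $k$ using $\mathcal F_k$-measurable functions $\mu^{(k)}$, one for each stage. Query $k$ is therefore $\mathcal F_{k-1}$-measurable.

Fix a stage. Let $A_k$ have rows indexed by $X$, and let its $d=k(8m+2)$ columns be the functionals of the first $k$ queries. Apply (A) with $\tau=d\sqrt m/|X|$ to obtain $W_k$ and the projector $\Pi_k$. Both are $\mathcal F_{k-1}$-measurable. Let $\chi_k$ indicate the tuples at which $W_1,\dots,W_{k-1}$ all equal $1$, and put

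$$\xi_k=\chi_k(\nu_{k+1}-\nu_k),\qquad \mu^{(k+1)}=\mu^{(k)}+W_k(I-\Pi_k)\xi_k.$$

Since $A_k^TW_k(I-\Pi_k)=0$, the final function $\mu=\mu^{(K+1)}$ reproduces all $K$ answers exactly. The output is $\mathcal F_K$-measurable.

We claim that $\Pi_k\xi_k$ is uniformly small. Condition on $\mathcal F_{k-1}$. For every link $a$,

$$\mathbb E[\xi_k(\mathbf P)\mid\mathcal F_{k-1},\sigma(a)]=0.$$

Indeed, the conditional expectations of $\nu_{k+1}$ and $\nu_k$ factor over the disjoint paths. A path avoiding $a$ contributes $g_{k-1}$ to both, and a path containing $a$ contributes equal factors by Lemma 3.1.

If two tuples share at most one link, their values of $\xi_k$ are independent given the label of that link, and hence uncorrelated. Each tuple shares two or more links with only $O(|X|/m^2)$ tuples, and $\xi_k=O(1)$. The covariance matrix of $\xi_k$ therefore has norm $O(|X|/m^2)$. Each row of $\Pi_k$ has squared Euclidean norm at most $\tau$, so

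$$\mathbb E[(\Pi_k\xi_k)(\mathbf P)^2\mid\mathcal F_{k-1}]=O(\tau|X|/m^2)=O(m^{-1/2}).$$

Each entry of $\xi_k$ depends on at most $8M$ labels. Fact (B), with $\lambda=1/q$ and $s=64M+8$, and Markov's inequality give

$$\Pr\big(|(\Pi_k\xi_k)(\mathbf P)|>m^{-1/8}\big)=O(m^{-8M-1}).$$

As $|X|\le m^{8M}$, with probability $1-o(1)$ none of these events occurs for any tuple, round or stage.

In that case $\mu-(\nu_1+\sum_kW_k\xi_k)$ lies in $[0,2\delta]$. At a tuple where all weights equal $1$, the expression in parentheses is $\nu_{K+1}$. At any other tuple it is a convex combination of $\nu_k$ and $\nu_{k+1}$, where $k$ is the first round with a weight different from $1$. Such tuples form a fraction at most $K/\sqrt m$ of $X$. This proves (3.5). □

Write $z\circ\sigma$ for the vector that gives a link $a$ of bundle $b$ the value $z_{b,\sigma(a)}$.

**Lemma 3.4.** *Let $\eta>0$. If $M$ and then $m$ are sufficiently large, the following holds. Whenever (3.5) holds and all label frequencies are within $m^{-1/3}$ of $p$, the instance belongs to $\mathcal C(\kappa,n)$ and has total demand at most $2$. Moreover, $\|u^*-z^*\circ\sigma\|^2\le\eta$, where the norm is restricted to the bundle links.*

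*Proof.* Let $Q_k$ be the law on the paths of a stage that is proportional to $g_k$. The average of $g_k$ over these paths is $1+o(1)$, and almost all $M$-tuples are link-disjoint. Hence

$$\nu_k(\mathbf P)/|X|=(1+o(1))\,Q_k^{\otimes M}(\mathbf P)\quad\text{on }X,\qquad Q_k^{\otimes M}(X)=1-o(1). \tag{3.6}$$

In particular $\operatorname{avg}(\mu)=1+o(1)$. So the total demand is at most $2$, the connectors are below capacity, and each bundle carries at most $1/32$ of its capacity. By (2.3), the box minimizer $u^\circ$ has average at most $1/32$ on each bundle.

We first show that no link is overloaded. Put $\psi(P)=\exp(-\ell\sum_{a\in P}u^\circ_a)\in[e^{-8\ell},1]$. The paths labeled $(111,\infty,\infty,111)$ form a product of sets, each containing at least half of its bundle. They are thus a fraction at least $2^{-8}$ of all paths, and the mean of $\ell\sum_{a\in P}u^\circ_a$ over them is at most $\ell/2$. On these paths $g_k\ge q^{-N}/2$ by (3.2). Jensen's inequality gives, for every integer $k$,

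$$\mathbb E_{Q_k}\psi\ge q^{-N-1}e^{-\ell/2}.$$

For large $M$, Chebyshev's inequality gives $\mathbb E[M/(\psi_2+\dots+\psi_M)]\le2/\mathbb E\psi$ for independent copies of any random variable $\psi$ in $[e^{-8\ell},1]$.

Suppose that $u^\circ_a=1$ for a bundle link of stage $j$. A path drawn from $Q_k$ contains $a$ with probability at most $(1+o(1))q^3/m$. If $\mu$ were replaced by $\nu_k$, the flow of this stage on $a$ at $u^\circ$ would therefore be at most

$$(1+o(1))\,\rho^j\,\frac{q^3}m\,e^{-\ell}\cdot2q^{N+1}e^{\ell/2}\le\frac{3\rho^j}{qm}.$$

As $k$ ranges over all integers, there are at most $N+3$ distinct functions $\nu_k$, including the constant $1$. By (3.5), $\mu$ is at most twice their sum. The actual flow of the stage on $a$ is thus at most $6(N+3)\rho^j/(qm)\le R_a/64$. At most two stages use $a$, so $r_a(u^\circ)<1$, contrary to (2.3). Hence $r(u^\circ)<1$, so $u^\circ=u^*$ and the instance belongs to $\mathcal C(\kappa,n)$.

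We now locate $u^*$. The connector variables separate from the others, and we omit them. Define $\psi$ as above for a general $u$ in the box. Up to an additive constant, stage $j$ contributes

$$\rho^j\operatorname{avg}_{\mathbf P}\Big[\mu(\mathbf P)\ln\Big(\frac1M\sum_i\psi(P_i)\Big)\Big]$$

to $S(u)$. The logarithm lies in $[-8\ell,0]$. By (3.5), (3.6) and Chebyshev's inequality, this contribution is uniformly as close as we wish to $\rho^j\ln\mathbb E_{Q_{K+1}}\psi$ when $M$ and then $m$ are large.

Up to a factor $1+o(1)$, the law $Q_{K+1}$ draws labels from $\pi_j$ and then draws links uniformly among those with these labels. Let $\bar u$ consist of the means of $u$ over the label classes of each bundle. Jensen's inequality and (2.2) give

$$F(u)\ge G(\bar u)+\frac1{2n}\|u-\bar u\circ\sigma\|^2-\Delta,\qquad F(z^*\circ\sigma)\le G(z^*)+\Delta,$$

where the additive constant is dropped and $\Delta$ can be made arbitrarily small. By (2.2) and (2.3),

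$$G(\bar u)\ge G(z^*)+\frac1{2n}\|(\bar u-z^*)\circ\sigma\|^2-o(1).$$

Take $u=u^*$ and use $F(u^*)\le F(z^*\circ\sigma)$. The two vectors whose norms appear above are orthogonal, so $\|u^*-z^*\circ\sigma\|^2\le4n\Delta+o(1)$. □

**Theorem 3.5.** *Let $\kappa$ be large enough and $\epsilon$ small enough that $N,J\ge1$ in (3.1). No deterministic method finds an $\epsilon$-solution of every instance in $\mathcal C(\kappa,n)$ with at most $K$ loadings.*

*Proof.* We may assume that the method makes exactly $K$ loadings. Let $\eta=c^2\rho^J\ell$, choose $M$ as in Lemma 3.4, and apply Lemma 3.3. Call the output $\hat u$.

Fix a bundle of signal group $J$. Its weights $\omega_a$ sum to $64\rho^J\ell$, and its labels are independent of $\hat u$. By Lemma 3.2, each of its coordinates of $z^*\circ\sigma$ has variance at least $\frac29(0.84c)^2>10c^2/64$. Chebyshev's inequality shows that, with probability tending to $1$ as $m\to\infty$,

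$$\|\min\{\hat u,1\}-z^*\circ\sigma\|^2\ge9\eta$$

on this bundle. The hypotheses of Lemma 3.4 also hold with probability tending to $1$. Fix a large $m$ and a labeling with all these properties. By (2.2), (2.3) and the triangle inequality,

$$F(\hat u)-F(u^*)\ge\frac{(3-1)^2\eta}{2n}=100c^2\rho^{J+1}\ell\ge100\epsilon\ell.$$

By (2.4), $F(0)-F(u^*)\le20\ell$. So $\hat u$ is not an $\epsilon$-solution. □

**Remark 3.6.** Lemma 3.3 uses only that a query reveals $O(m)$ linear functionals of each $\mu$. Theorem 3.5 therefore remains true if Hessian-vector products of $S$, and loadings with other values of $\theta$, are also allowed as queries. The networks in this proof are extremely large, and the theorem makes no claim about networks of a fixed size.

## 4 Modified Accelerated Gradient Method

The curvature of $S$ can be large on links that a loading overloads. Our method first raises the times of these links, and then takes an accelerated step on the others. It rests on the following estimates.

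**Lemma 4.1.** *Consider an instance in $\mathcal C(\kappa,n)$, and let $\max_a|d_a|\le\tau/\kappa$. Then*

(i) $r(u+d)\le e^{2\tau}r(u)$;

(ii) $S(u+d)\le S(u)-\langle r(u),d\rangle+\frac12\kappa e^\tau\sum_a\omega_ar_a(u)d_a^2$;

(iii) *if $d\ge0$, then* $S(u+d)\le S(u)-\langle r(u),d\rangle/(1+\tau)$.

*Proof.* Let $Z(P)=\sum_{a\in P}\ell_ad_a$, so that $|Z|\le\tau$. Every logit weight changes by a factor in $[e^{-\tau},e^\tau]$, which gives (i). Let $\mathbb E_w$ denote expectation under the path choice probabilities at $u$. Then

$$S(u+d)-S(u)=\sum_wD_w\ln\mathbb E_we^{-Z}\le\sum_wD_w\mathbb E_w(e^{-Z}-1),$$

and $\sum_wD_w\mathbb E_wZ=\langle r(u),d\rangle$. For (ii), use $e^{-Z}-1\le-Z+e^\tau Z^2/2$ and $Z^2\le\kappa\sum_{a\in P}\ell_ad_a^2$. For (iii), use $e^{-Z}-1\le-Z/(1+Z)\le-Z/(1+\tau)$. □

**Algorithm 4.2.** The modified accelerated gradient method.

**Data:** $\kappa\ge64n^2$, $\gamma=\frac17\ln\frac\kappa{8n}$ and $\alpha=\gamma/\kappa$. Set $u=v=0$.

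**Step 1.** Load at $u$. Let $H=\{a:r_a(u)>4(1+\gamma)\}$ and $\tilde u=u+\alpha\mathbf 1_H$.

**Step 2.** Load at $y=(1-\alpha)\tilde u+\alpha\max\{v,\mathbf 1_H\}$.

**Step 3.** For every link, set $v_a^+=\min\{1,\ (1-\alpha)v_a^{1/n_a}+\alpha r_a(y)\}^{n_a}$.

**Step 4.** Set $u^+=(1-\alpha)\tilde u+\alpha\max\{v^+,\mathbf 1_H\}$. Replace $(u,v)$ by $(u^+,v^+)$ and return to Step 1.

Apart from its two loadings, an iteration takes $O(|\mathcal A|)$ operations.

**Theorem 4.3.** *Let $\kappa\ge64n^2$. On every instance in $\mathcal C(\kappa,n)$, the iterate $u$ of Algorithm 4.2 is an $\epsilon$-solution after*

$$\Big\lceil\frac{14\kappa}{\ln\kappa}\,\ln\frac{n+1}\epsilon\Big\rceil$$

*iterations.*

*Proof.* We have $\alpha\le1/2$ and $\gamma\ge(\ln\kappa)/14$. By induction, $0\le v\le1$ and $0\le u\le2-\alpha$, so $\tilde u\le2$. Write $\omega(H)=\sum_{a\in H}\omega_a$.

By Lemma 4.1(iii), Step 1 lowers $S$ by at least $4\alpha\omega(H)$. It raises $\Phi$ by at most $2\alpha\omega(H)$. Thus

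$$F(\tilde u)\le F(u)-2\alpha\omega(H). \tag{4.1}$$

The difference $y_a-u_a$ equals $\alpha(2-\alpha-u_a)$ on $H$ and $\alpha(v_a-u_a)$ elsewhere. Its absolute value is at most $2\alpha$, so Lemma 4.1(i) gives

$$r_a(y)\le4(1+\gamma)e^{4\gamma}\qquad(a\notin H).$$

The vector $u^+-y$ vanishes on $H$ and equals $\alpha(v^+-v)$ elsewhere. Let $\hat S(z)=S(y)-\langle r(y),z-y\rangle$. Since $\gamma^2(1+\gamma)\le e^{2\gamma}$ and $e^{7\gamma}=\kappa/(8n)$, Lemma 4.1(ii) and (2.2) yield

$$S(u^+)-\hat S(u^+)\le\frac{2\gamma^2(1+\gamma)e^{5\gamma}}\kappa\|v^+-v\|^2\le\frac{\|v^+-v\|^2}{4n}\le(1-\alpha)B(v^+,v).$$

The function $\hat S$ is affine, nonincreasing and at most $S$. Therefore

$$\hat S(u^+)\le(1-\alpha)S(\tilde u)+\alpha\hat S(v^+).$$

By convexity,

$$\Phi(u^+)\le(1-\alpha)\Phi(\tilde u)+\alpha\Phi(v^+)+\alpha\omega(H).$$

Add the last three inequalities. As $2(1-\alpha)\ge1$, the decrease in (4.1) absorbs the term $\alpha\omega(H)$. We obtain

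$$F(u^+)\le(1-\alpha)F(u)+\Psi(v^+),\qquad \Psi(z):=\alpha[\hat S(z)+\Phi(z)]+(1-\alpha)B(z,v).$$

The function $\Psi-\Phi$ is affine, and Step 3 minimizes $\Psi$ on $[0,1]^{\mathcal A}$. This box contains $u^*$, so

$$\Psi(v^+)+B(u^*,v^+)\le\Psi(u^*)\le\alpha F(u^*)+(1-\alpha)B(u^*,v).$$

Consequently,

$$F(u^+)-F(u^*)+B(u^*,v^+)\le(1-\alpha)\,[F(u)-F(u^*)+B(u^*,v)]. \tag{4.2}$$

Finally, $B(0,u^*)=\sum_a\omega_a(u_a^*)^{1+1/n_a}/(n_a+1)$. Hence

$$B(u^*,0)=\Phi(u^*)\le nB(0,u^*)\le n[F(0)-F(u^*)].$$

By (4.2), the relative gap after $i$ iterations is at most $(n+1)e^{-\alpha i}$. The claim follows from $\alpha\ge\ln\kappa/(14\kappa)$. □

## 5 Results on an Explicit Network

The large networks of Section 3 serve to defeat arbitrary methods. For the usual methods, one network with few links suffices.

Call a method *symmetric* if it has the following property. Whenever two parallel links with equal parameters have carried equal flows in all loadings so far, it gives them equal values in its next query or output. The mPCG method, the PG method, the MSA and Algorithm 4.2, all started at free flow, are symmetric. Indeed, they use only identical coordinatewise operations and scalars common to all links. Trial points of a line search count as loadings.

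**Theorem 5.1.** *Let $\kappa$ and $\epsilon$ be as in Theorem 3.5. There is an explicit instance in $\mathcal C(\kappa,n)$, with $O(\kappa\ln(1/\epsilon))$ links and $O(\ln(1/\epsilon))$ OD pairs, on which no symmetric method finds an $\epsilon$-solution with at most $K$ loadings. The implied constants depend only on $n$.*

*Proof.* Take the bundles of Section 3 with $q$ links each. Since $3$ divides $q$, we can assign labels $\sigma$ with exactly the frequencies $p$. Put $\Lambda=18T_0(q!)^{10}$. By the definitions of $\pi_j$ and $p$, all values of $\Lambda g$ are even integers. They are at most $2^d$ for some positive integer $d=O(q\ln q)=O(\kappa)$.

Stage $j$ has one OD pair, with demand $\rho^j$. Its origin is the first node of the stage. Its destination is reached from the last node through a private series of $d$ pairs of identical parallel links, with $\ell_a=\ell/d$, $n_a=n$ and $R_a=\rho^j$.

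Make each path $P$ through the stage available with exactly $\Lambda g(\sigma(P))$ continuations through these pairs. Choose the set of continuations to be closed under exchanging the two links in all pairs at once. This is possible because its size is even and at most $2^d$.

Suppose that the two links of each pair have equal times. Then each of them carries $\rho^j/2$, and $P$ receives flow proportional to

$$g(\sigma(P))\exp\Big(-\ell\sum_{a\in P}u_a\Big). \tag{5.1}$$

By Lemma 3.2, $\nabla F$ vanishes at the point that equals $z^*\circ\sigma$ on the bundles and $2^{-n}$ on the pairs. This point is $u^*$, so the instance belongs to $\mathcal C(\kappa,n)$. It has $(5J+8)q+2d(J+1)$ links.

We claim that in the first $k$ loadings the flows agree within each pair, and that the flow on a bundle link depends only on its bundle and its $k$-view. Suppose that this holds for $k-1$; for $k=1$ there is nothing to assume. By symmetry, query $k$ agrees within each pair and otherwise depends only on bundles and $(k-1)$-views. The exponential in (5.1) is then a function of the $(k-1)$-views along $P$. A uniformly random path has independent labels with law $p$. Summing (5.1) over the paths through a given link and applying Lemma 3.1 proves the claim for $k$.

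After at most $K$ loadings, the output $\hat u$ is therefore constant on each bundle of signal group $J$. By (2.2), (2.3) and Lemma 3.2,

$$F(\hat u)-F(u^*)\ge\frac{64\rho^J\ell}{2n}\cdot\frac29(0.84c)^2\ge250\epsilon\ell,$$

whereas $F(0)-F(u^*)\le20\ell$ by (2.4). □

The path sets of this instance are exponentially large. Since $K=\Omega(\kappa\ln(1/\epsilon)/\ln\kappa)$, no change of the scalar conjugate gradient coefficients, restart rule or line search in [18] that keeps the method symmetric can give a global bound of order $\sqrt\kappa\ln(1/\epsilon)$.
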